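# A Short Proof of the Convergence Rate of Reinforcement Learning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhu, Zeng and Kosorok that reinforcement learning trees (RLT) converge at a polynomial rate whose exponent does not involve the number of noise variables. The proof rests on two observations. First, the bias can be bounded at the earliest node of each path at which the selected variable has small importance, since later splits cannot increase it. Second, once the relative cut positions are drawn, only polynomially many boxes can become nodes, so a union bound handles the dependence of the tree on the data. The only results quoted are the inequalities of Bernstein and Efron–Stein. With $p_1$ strong variables and terminal node size $n^\gamma$, tuned as in the original theorem, we obtain the exponent $2(1-\gamma)/p_1$, which cannot be improved. The same proof gives consistency for every $\gamma\in(0,1)$.

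*Keywords and phrases:* Reinforcement Learning Trees, Variable Importance, Sparsity, Convergence Rate.

## 1. Introduction

When a regression function depends on a few of many covariates, a tree should spend its splits on those few. Proving that a data-driven tree does so meets two obstacles. A relevant variable may have no marginal effect, and the deepest splits are chosen from the smallest samples. Reinforcement learning trees were designed to overcome both. We begin with the work surrounding their analysis.

Breiman (2001) introduced random forests together with a permutation measure of variable importance. Biau et al. (2008) proved consistency of several simplified forests and showed that greedy rules can fail. Biau (2012) obtained a rate governed by the number of strong variables, assuming that the splits concentrate on them, and Klusowski (2021) sharpened it. Zhu, Zeng and Kosorok (2012), henceforth ZZK, proposed to achieve this concentration by fitting an embedded model at each node and splitting on its most important variable. Their main result, Theorem 4.8, gives a polynomial rate for this tree. A revised article appeared as Zhu et al. (2015). Our numbered references and comparisons are to the 2012 report, and we know of no independent proof of its theorem.

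Later work treats related splitting rules. For CART, the principle that a small splitting criterion forces small variation within a node appears in Scornet et al. (2015) for additive models. Chi et al. (2022) take a quantitative form of it as an assumption, and Xu et al. (2026) apply that form at the node where the criterion falls to the noise level. Blanc et al. (2020) and Soltani Moakhar et al. (2026) study splitting on the most influential variable of a Boolean function. Bladt and Lemvig (2026) give elementary consistency proofs for honest trees whose nodes shrink in every direction. These results do not cover RLT, although our bias bound is an instance of the principle just mentioned. We also borrow the idea of controlling all possible nodes at once from Wager and Walther (2015) and Syrgkanis and Zampetakis (2020).

The proof of ZZK has three stages. An empirical process inequality controls the estimated importance, which is a ratio. Every split is then shown to use a strong variable of nearly maximal importance. Finally, their Lemma 7.1 bounds the importances at every terminal node. Importance can grow from a node to its daughter, so that lemma offsets growth against decay by a pigeonhole argument over $p_1+1$ scales of split counts.

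In this paper we show that the importances at terminal nodes need not be bounded at all. Call a node *flat* if its splitting variable has importance at most of order $h^2$. Until a path meets a flat node, it cuts only strong sides longer than $h$, so it must meet one before its volume falls below order $h^{p_1}$. At the first flat node all importances are small, because the selected one is nearly the largest. The regression function therefore has small variance there, and further splitting can only improve the approximation. This replaces Lemma 7.1 and removes the need for the deeper splits to be correct. The ratio analysis and the empirical process theory also become unnecessary. From ZZK we keep the bias–variance decomposition, the bound on a variance by a sum of importances, and the use of the top of the tree to complete the muting.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and Section 5 discusses them. The proofs are in the Appendix.

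## 2. Statistical model

The data are $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X=(X^{(1)},\dots,X^{(p)})$ is uniform on $[0,1]^p$ and
$$Y=f(\mathbf X)+\epsilon .$$
The error $\epsilon$ is independent of $\mathbf X$, with mean zero and variance $\sigma^2>0$. The function $f$ depends only on a set $\mathcal S$ of $p_1\ge1$ *strong* variables, and the others are *noise* variables. The dimension $p$ and the function $f$ are fixed as $n\to\infty$. The loss is
$$\|\hat f-f\|^2=\int_{[0,1]^p}(\hat f-f)^2\,dx,$$
which ZZK write as $E[(\hat f-f)^2]$.

A *box* $A\subseteq[0,1]^p$ is a product of intervals of positive lengths $\ell_j(A)$. Its volume is $|A|$, and it contains $n_A$ observations with mean response $\bar Y_A$ (zero if $n_A=0$). We write $E_A$ and $\operatorname{Var}_A$ for moments given $\mathbf X\in A$.

## 3. Reinforcement learning trees

We study the version of RLT treated in the theory of ZZK: a single tree with one-dimensional splits, grown on the whole sample. Its fixed parameters are $\gamma\in(0,1)$, $q\in(0,1/2]$, and integers $p_0\in[p_1,p]$ and $p_d\ge1$. The choice $p_0=p$ gives a tree without muting.

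### 3.1. The algorithm

Each node $A$ carries a set $J_A$ of *active* variables, some of which are *protected*. All variables are active at the root.

**Table 1.** *Processing a node $A$*

| Step | Action |
|---|---|
| 1 | If $n_A<n^\gamma$, declare $A$ terminal and set $\hat f=\bar Y_A$ on $A$. |
| 2 | Otherwise rank the active variables as in Section 3.3. At the root, protect the top $p_0$. |
| 3 | Let $\hat j_A$ be the top variable. Cut its side at a fraction of the length drawn independently and uniformly from $[q,1-q]$. |
| 4 | Protect $\hat j_A$. Mute (deactivate) the $p_d$ lowest-ranked unprotected active variables, or all of them if fewer remain. Both daughters inherit the resulting sets. |

As in Lemma 7.1 of ZZK, the cut lies between the $q$ and $1-q$ quantiles of the current range. ZZK also describe a stopping rule under which terminal nodes keep at least $n^\gamma$ observations. To include it, we allow the variant in which $A$ is declared terminal when its proposed cut would leave a daughter with fewer than $n^\gamma$. The proofs cover both rules.

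### 3.2. Variable importance

For $\mathbf X\in A$, let $\mathbf X^{[j]}$ be obtained by redrawing the $j$th coordinate independently and uniformly from the $j$th side of $A$. Put
$$V_A(j)=E_A\big(f(\mathbf X^{[j]})-f(\mathbf X)\big)^2 .$$
The importance defined by ZZK is $VI_A(j)=V_A(j)/\sigma^2$. If $f$ has Lipschitz constant $c_f$, then
$$V_A(j)\le c_f^2\,\ell_j(A)^2\quad\text{for all }j,\qquad V_A(j)=0\quad\text{for }j\notin\mathcal S. \tag{3.1}$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}g(\mathbf X)\le\frac12\sum_jE(g(\mathbf X^{[j]})-g(\mathbf X))^2$ for any square-integrable function $g$ of independent coordinates. Hence
$$\operatorname{Var}_A f\le\frac12\sum_{j\in\mathcal S}V_A(j). \tag{3.2}$$

### 3.3. Embedded model

A random set $H$ of $m=\lceil n_A/2\rceil$ observations in $A$ is held out. An embedded model $\hat f_A^*$ is fitted to the others, using the active variables. As in equation (7.2) of ZZK, the estimated importance is $PMSE_A(j)/MSE_A-1$. Here $MSE_A$ is the held-out mean squared error,
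$$PMSE_A(j)=\frac1m\sum_{i\in H}\tilde E\big(\hat f_A^*(\mathbf X_i^{[j]})-Y_i\big)^2, \tag{3.3}$$
and $\tilde E$ averages over the redrawn coordinate.

The denominator does not depend on $j$. The variables are therefore ranked by $PMSE_A(j)$ or, equivalently, by
$$T_A(j)=PMSE_A(j)-\frac1m\sum_{i\in H}\epsilon_i^2 .$$
Ties may be broken by any rule.

## 4. Theoretical results

The following four assumptions correspond, in order, to Assumptions 4.1, 4.3, 4.5 and 4.6 of ZZK.

**Assumption 4.1.** *The function $f$ is Lipschitz with constant $c_f$, and $P(\partial f/\partial X^{(j)}=0)=0$ for each $j\in\mathcal S$.*

**Assumption 4.2.** *There are positive monotone functions $\psi_1,\psi_2$ such that $VI_A(j)\ge\psi_1(\delta)\psi_2(\ell_j(A))$ whenever $j\in\mathcal S$ and the other strong sides of the box $A$ have length at least $\delta$.*

**Assumption 4.3.** *For some constant $K$, $E|\epsilon|^k\le\frac{k!}{2}K^{k-2}$ for all integers $k\ge2$.*

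**Assumption 4.4.** *There are constants $K_1,K_2>0$ and a non-increasing function $\eta$ with values in $(0,1]$ such that the following holds. Let $A$ be any fixed box, and let $\hat f_A^*$ be fitted using a fixed set of variables $J\supseteq\mathcal S$. Then, for an independent point $\mathbf X$ uniform on $A$ and all $\delta>0$,*
$$P\big(|\hat f_A^*(\mathbf X)-f(\mathbf X)|>\delta\ \big|\ n_A\big)\le K_1\exp\big(-K_2\,\delta\,n_A^{\eta(|J|)}\big).$$

**Remark 4.5.** Assumption 4.4 concerns one random point of a fixed box. We assume neither a supremum-norm bound nor any bound conditional on the tree having selected that box. ZZK also require a finite entropy integral for the embedded model, which we do not need.

The first theorem collects all the probabilistic estimates that we use.

**Theorem 4.6.** *Suppose Assumptions 4.1, 4.3 and 4.4 hold, and let $0<\theta<\gamma$. There is a constant $c$ such that, with probability tending to one, every node $A$ of the tree satisfies the following.*

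*a. We have $n|A|/2\le n_A\le2n|A|$ and $|A|\ge qn^{\gamma-1}/2$. If $A$ is terminal, then also $|A|<2n^{\gamma-1}/q$.*

*b. We have $(\bar Y_A-E_Af)^2\le c\,n^\theta/n_A$.*

*c. If $A$ is internal and $\mathcal S\subseteq J_A$, then for all $j\in J_A$,*
$$|T_A(j)-V_A(j)|\le\tfrac12V_A(j)+c\,n^\theta n_A^{-\eta(|J_A|)} .$$

ZZK choose the terminal node size so that
$$\psi_1(n^{\gamma-1})\,\psi_2(n^{\gamma-1})\,n^{\gamma\eta(p_0)}\longrightarrow\infty. \tag{4.1}$$
They impose this immediately before their Theorem 4.8 and use it in the proof. Part b below is that theorem, with an explicit exponent.

**Theorem 4.7.** *Suppose Assumptions 4.1, 4.3 and 4.4 hold.*

*a. For every $\gamma\in(0,1)$ and every $\theta>0$,*
$$\|\hat f-f\|^2=O_p\big(n^{-2(1-\gamma)/p_1}+n^{\theta-\gamma\eta(p_0)}\big).$$

*b. If Assumption 4.2 holds and $\gamma$ satisfies (4.1), then*
$$\|\hat f-f\|^2=O_p(n^{-C}),\qquad C=\frac{2(1-\gamma)}{p_1}.$$
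*In particular, $C$ depends only on $\gamma$ and $p_1$, and is strictly decreasing in $p_1$.*

The last result is not used in proving the theorems. It shows that the exponent in part b is the best possible, and that the tuning condition cannot simply be omitted.

**Proposition 4.8.** *Let $f(x)=\sum_{j\in\mathcal S}x^{(j)}$, which satisfies Assumptions 4.1 and 4.2, and suppose Assumption 4.3 holds. Each bound below holds for some $c>0$ with probability tending to one.*

*a. For any embedded model satisfying Assumption 4.4, $\|\hat f-f\|^2\ge c\,n^{-2(1-\gamma)/p_1}$.*

*b. Let $p_1=1$, $p_0\ge2$ and $0<\eta_0<\gamma/2$. There is an embedded model satisfying Assumption 4.4 with $\eta\equiv\eta_0$ for which $\|\hat f-f\|^2\ge c\,n^{-2\eta_0}$.*

Since $\eta_0$ can be arbitrarily small, no positive exponent depending only on $\gamma$, $q$ and $p_1$ is valid without a condition linking $\gamma$ to the embedded model.

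## 5. Discussion

The proof allows the tree to split on noise variables and to have terminal nodes with large importances. It uses the ranking only down to the first flat node of each path. We comment on tuning, computation and scope.

### 5.1. Choosing the tuning parameters

Section 6.3 of ZZK raises the question of whether smaller terminal nodes preserve consistency and the dependence on $p_0$ in place of $p$. Theorem 4.7a shows that they do, for every $\gamma\in(0,1)$. Its two terms balance, up to the factor $n^\theta$, at $\gamma=2/(2+p_1\eta(p_0))$.

ZZK do not specify $C$ in their statement. Their proof arrives at
$$\min\Big\{\frac\gamma2,\ \frac{2r\gamma\log_q(1-q)}{(rp_1)^{p_1+1}}\Big\},$$
where $r>1$ depends on $q$. The factor $\gamma$ in the second entry comes from the depth of the tree and should read $1-\gamma$, since node sizes fall from $n$ to $n^\gamma$. As printed, it would contradict Proposition 4.8a for $\gamma$ near one. After this correction, the entry is smaller than our exponent by a factor of at least $(rp_1)^{p_1}$.

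### 5.2. Computing the importance

In practice, the average $\tilde E$ in (3.3) is replaced by taking the $j$th coordinate from $\mathbf X_{\pi(i)}$, for a uniformly random permutation $\pi$ of $H$. Both theorems remain true. Only Step 1 of the proof of Theorem 4.6 is affected, and we use its notation.

Given $\pi$, each modified point is still uniform on $A$ and independent of the fit, so the bound on $\bar R$ is unchanged. Fixed points of $\pi$ give $Z_i=0$, and there are $t$ or more of them with probability at most $1/\lceil t\rceil!$. Color the other indices with three colors so that $i$ and $\pi(i)$ always differ. In a color class of size $m'$, the $Z_i$ are independent with the same mean and moment bounds as before. Thus $|\sum(Z_i-V)|\le m'V/2+ct$ over that class. Adding the three classes and the fixed points recovers the bound on $\bar Z$.

### 5.3. Future research

Like the original theorem, ours treats fixed $p$, uniform covariates and one-dimensional splits, and takes the accuracy of the embedded model as a hypothesis. The multiplicative constants may depend on $p$ and $f$. Dependent covariates would require a substitute for (3.2). Cuts at sample quantiles would require a substitute for the counting argument below.

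## 6. Appendix

The letters $c,b,c_k$ denote constants that may change from line to line but depend on neither $n$ nor the box.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $Z_1,\dots,Z_m$ are i.i.d. with average $\bar Z$, and $E|Z_1|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$, then for $t>0$,
$$P\Big(|\bar Z-EZ_1|>\sqrt{2vt/m}+bt/m\Big)\le2e^{-t}. \tag{6.1}$$

### Proof of Theorem 4.6

Put $t=n^\theta$. Call a box *large* if $|A|\ge qn^{\gamma-1}/2$. Call a probability *negligible* if it is $O(n^{-r})$ for every $r$, uniformly over large boxes.

**Step 1: A fixed box.** Fix a large box $A$, a set $J\supseteq\mathcal S$ of active variables, and $j\in J$. Apply (6.1) to the indicators of $\mathbf X_i\in A$, with $v=|A|$ and $b=1$. Since $t=o(n|A|)$, we get
$$n|A|/2\le n_A\le2n|A| \tag{6.2}$$
except with negligible probability.

Now condition on which observations fall in $A$, assuming (6.2), and on $H$. These observations are i.i.d. with covariates uniform on $A$. Since $f$ is bounded and $t=o(n_A)$, applying (6.1) to their responses gives inequality b except with negligible probability.

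For inequality c, write $V=V_A(j)$ and, for $i\in H$,
$$d_i=f(\mathbf X_i^{[j]})-f(\mathbf X_i),\qquad e_i=\hat f_A^*(\mathbf X_i^{[j]})-f(\mathbf X_i^{[j]}).$$
The residual in (3.3) is $e_i+d_i-\epsilon_i$. Hence $T_A(j)=\bar Z+\bar R$, where the bars denote averages over $H$ of
$$Z_i=\tilde E\big[d_i(d_i-2\epsilon_i)\big],\qquad R_i=\tilde E\big[e_i(e_i+2d_i-2\epsilon_i)\big].$$

The $Z_i$ are i.i.d. with mean $V$. Since $|d_i|\le c_f$ and $d_i$ is independent of $\epsilon_i$, Jensen's inequality and Assumption 4.3 give
$$E|Z_i|^k\le V c_f^{k-2}\,E(c_f+2|\epsilon|)^k\le\tfrac{k!}2\,cV\,b^{k-2},\qquad k\ge2 .$$
By (6.1) and $\sqrt{2cVt/m}\le V/2+ct/m$, except with negligible probability,
$$|\bar Z-V|\le V/2+ct/n_A .$$

Each point $\mathbf X_i^{[j]}$ is uniform on $A$ and independent of $\hat f_A^*$. Integrating the tail bound of Assumption 4.4 gives $\|e_i\|_{L^k}\le c_kn_A^{-\eta(|J|)}$ for every $k\ge1$. By the triangle, Jensen and Cauchy–Schwarz inequalities,
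$$\|\bar R\|_{L^k}\le\max_{i\in H}\|e_i\|_{L^{2k}}\|e_i+2d_i-2\epsilon_i\|_{L^{2k}}\le c_kn_A^{-\eta(|J|)} .$$
Markov's inequality then gives $P(|\bar R|>tn_A^{-\eta(|J|)})\le(c_k/t)^k$ for every $k$, so this probability is negligible. As $\eta\le1$, the bounds on $\bar Z$ and $\bar R$ yield inequality c.

**Step 2: All nodes.** For each position in the infinite binary tree, draw in advance its cut fraction and, independently, the randomness used for halving and fitting. Condition on the cut fractions. Any finite sequence of choices of a variable and a daughter then determines a position and a nonrandom box, which we call a *candidate*.

There are $(2p)^k$ candidates of depth $k$, each of volume at most $(1-q)^k$. Large candidates therefore have depth $O(\log n)$, and there are $n^{O(1)}$ of them. By a union bound, with probability tending to one, (6.2) and inequalities b and c hold for all large candidates, all $J\supseteq\mathcal S$ and all $j\in J$.

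On this event every node is a large candidate, by induction from the root. Indeed, if a large node $A$ is split, then $n_A\ge n^\gamma$. So $|A|\ge n^{\gamma-1}/2$ by (6.2), and both daughters are large.

Finally, suppose a node has volume at least $2n^{\gamma-1}/q$. Then it and all its possible daughters have volume at least $2n^{\gamma-1}$, so each contains at least $n^\gamma$ observations. Such a node is not terminal. ∎

### Proof of Theorem 4.7

We may take $\theta<\min\{\gamma,\eta(p)\}$. Work on the event of Theorem 4.6, with $n$ large. Define $h$ by
$$(qh)^{p_1}=2n^{\gamma-1}/q,$$
so that $h$ is a constant multiple of $n^{-(1-\gamma)/p_1}$. Call an internal node $A$ *flat* if $V_A(\hat j_A)\le c_f^2h^2$.

**Step 1: Every path meets a flat node.** By (3.1), an internal node that is not flat is cut along a strong side longer than $h$. Suppose the path to a terminal node contains no flat node. Then the noise sides of that terminal node have length one, and its strong sides have length at least $qh$. Its volume is at least $(qh)^{p_1}$, contradicting Theorem 4.6a.

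Let $\mathcal B$ be the set of flat nodes with no flat ancestor. It follows that $\mathcal B$ is a partition of $[0,1]^p$, and that the partition $\mathcal T$ into terminal nodes refines it.

**Step 2: Muting is complete at each $B\in\mathcal B$.** For $j\in\mathcal S$, the quantity $V_A(j)$ is continuous in the endpoints of the box $A$. It is also positive, since otherwise the continuous function $f$ would be constant in $x^{(j)}$ on $A$, contrary to Assumption 4.1. By compactness,
$$v_0=\inf\{V_A(j):j\in\mathcal S,\ |A|\ge q^p\}>0 .$$

A node of depth less than $p$ has volume at least $q^p$, so it is internal and has $n_A\ge q^pn/2$. The last term in Theorem 4.6c is then $O(n^{\theta-\eta(p)})$, which is below $v_0/4$. If $\mathcal S\subseteq J_A$ at such a node, we conclude that $T_A(j)>v_0/4$ for strong $j$ and $T_A(j)<v_0/4$ for active noise $j$.

At the root, this shows that all strong variables are protected. They are therefore active at every node. Each node of depth less than $p$ thus splits on a strong variable, and is not flat because $v_0>c_f^2h^2$.

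Consequently each $B\in\mathcal B$ has at least $p$ ancestors. None is flat, so all split on strong variables and the protected set has not grown. Each ancestor muted at least one unprotected variable while any remained. Hence $\mathcal S\subseteq J_B$ and $|J_B|=p_0$.

**Step 3: The error bound.** Let $B\in\mathcal B$. Since $n_B\ge n^\gamma$, the last term in Theorem 4.6c is at most $\delta=cn^{\theta-\gamma\eta(p_0)}$. For every $j\in\mathcal S$,
$$\tfrac12V_B(j)-\delta\le T_B(j)\le T_B(\hat j_B)\le\tfrac32c_f^2h^2+\delta .$$
By (3.2), $\operatorname{Var}_Bf\le p_1(\tfrac32c_f^2h^2+2\delta)$. Since $\mathcal T$ refines $\mathcal B$, the law of total variance gives
$$\sum_{A\in\mathcal T}|A|\operatorname{Var}_Af\le\sum_{B\in\mathcal B}|B|\operatorname{Var}_Bf\le c(h^2+\delta).$$
Terminal nodes have $n_A\ge qn^\gamma/4$ by Theorem 4.6a. Using Theorem 4.6b, we obtain
$$\|\hat f-f\|^2=\sum_{A\in\mathcal T}|A|(\bar Y_A-E_Af)^2+\sum_{A\in\mathcal T}|A|\operatorname{Var}_Af\le c\,(n^{\theta-\gamma}+h^2+\delta).$$
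As $\eta(p_0)\le1$, this proves part a.

For part b, apply Assumption 4.2 and (3.1) to a cube of side $n^{\gamma-1}$:
$$\psi_1(n^{\gamma-1})\psi_2(n^{\gamma-1})\le c_f^2\sigma^{-2}n^{-2(1-\gamma)} .$$
Thus (4.1) forces $\gamma\eta(p_0)>2(1-\gamma)$. For small enough $\theta$, the first term in part a dominates the second. ∎

### Proof of Proposition 4.8

For this $f$ and $j\in\mathcal S$, we have $V_A(j)=\ell_j(A)^2/6$, which verifies Assumption 4.2. Moreover,
$$\|\hat f-f\|^2\ge\sum_{A\in\mathcal T}|A|\operatorname{Var}_Af,\qquad \operatorname{Var}_Af=\frac1{12}\sum_{j\in\mathcal S}\ell_j(A)^2. \tag{6.3}$$
The arithmetic–geometric mean inequality gives $\operatorname{Var}_Af\ge p_1|A|^{2/p_1}/12$. Part a now follows from Theorem 4.6a. Tan et al. (2022) develop lower bounds of this kind for general additive models.

For part b, let the embedded model return $f$ if $\ell_1(A)>n_A^{-\eta_0}$, and $2E_Af-f$ otherwise. Its error on $A$ is at most $n_A^{-\eta_0}$, so Assumption 4.4 holds with $K_1=e$ and $K_2=1$. Its outputs are uniformly bounded affine functions, so the entropy condition of ZZK holds too.

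Consider a fixed large box in the second case, with $\ell=\ell_1(A)\ge qn^{-\eta_0}$. Put $u_i=X_i^{(1)}-E_Af$. For any noise variable $k$, the difference $T_A(k)-T_A(1)$ is the average over $H$ of
$$W_i=3u_i^2+2u_i\epsilon_i-\ell^2/12 .$$
Here $EW_i=\ell^2/6$ and $|W_i|\le\ell(1+|\epsilon_i|)$. Apply (6.1) to $W_i/\ell$, with $t=n^\theta$ and $0<\theta<\gamma-2\eta_0$. Together with (6.2), this gives
$$\bar W/\ell\ge\ell/6-cn^{(\theta-\gamma)/2}>0$$
except with negligible probability. The union bound in the proof of Theorem 4.6 makes this simultaneous over all such candidates.

Since $p_0\ge2$, some noise variable is always active. By induction from the root, the first side is cut only when its length exceeds $n_A^{-\eta_0}\ge n^{-\eta_0}$, and every node has $\ell_1(A)\ge qn^{-\eta_0}$. Part b follows from (6.3). ∎
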